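# Domain Intersection Revisited: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the disentanglement theorem of Benaim, Khaitov, Galanti and Wolf, which draws three conclusions about an autoencoder trained on two unpaired domains. We derive the first and third, in a slightly stronger form, from one entropy identity. The second, which says that the learned common code is a function of the true shared content, is false as stated: it fails for domains with four and six points, even when every training constraint holds exactly. Therefore, the theorem cannot be proved at full strength. In its place, we give a short proof that all three conclusions hold for almost every finite model, where the intersection assumption can also be dropped.

## 1. Introduction

In unsupervised content separation, a learner observes samples from two domains, $A$ and $B$, with no pairing between them. It has to split each sample into a part that the domains share and a part that belongs to one of them.

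Benaim et al. [2] propose to do so by reconstructing every sample from its two parts, while making the distribution of the common part the same in both domains. Their main theorem (Thm. 1 in [2], formalized there as Thm. 2) asserts that these constraints recover the true split, provided that the separate code carries little excess entropy.

The theorem combines two kinds of claims. The first concerns *how much* information the codes hold, and it follows from computing the entropy of a sample in two ways. The second concerns *which* information they hold, and it does not follow from the assumptions.

As a result, we do not prove the published statement. We prove its two valid conclusions under the original assumptions, refute the remaining one, and recover it for all finite models outside a set of measure zero.

### 1.1. Previous Work

The only earlier argument for the theorem that we know is the one in [2], and we know of no published correction. For the two valid conclusions, that argument considers the mutual information between a sample and its reconstruction, applies the data processing inequality, and develops a separate chain of inequalities for each conclusion. We keep two of its ingredients: the additivity of entropy over the true factors, and the comparison of the learned common code with the maximal one. In our proof, one identity replaces the other steps.

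**Ambiguity.** Galanti et al. [4] observe that distribution-preserving permutations make unsupervised mapping ambiguous. Locatello et al. [6] use distribution-preserving changes of the latent variables to show that unsupervised disentanglement is impossible in general. Our counterexample applies this known idea. The additional step is to arrange that the maximality assumption of [2] also holds.

**Identifiability.** The closest positive result is that of Shrestha and Fu [8], who identify content and style in a continuous model under a *domain variability* assumption; see also [5, 9]. It requires that any event whose probability is the same in all domains be determined by the content. We borrow this condition. Rather than assuming it, we prove that it holds for almost every finite model. Discarding the zeros of finitely many polynomials is a standard way of obtaining such generic statements [1].

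## 2. Problem Setup

We use the model of [2]. Let $a\sim\mathbb P_A$ and $b\sim\mathbb P_B$ be discrete random variables with supports $\mathcal X_A,\mathcal X_B\subset\mathbb R^n$. Their entropies are finite, as is implicit in [2], where entropies are subtracted from one another. For two random variables, $X\sim Y$ denotes equality in distribution.

A *representation* consists of functions $g,e^c,e^s_A,e^s_B$ that satisfy

$$
a=g(e^c(a),e^s_A(a),0),\qquad b=g(e^c(b),0,e^s_B(b)) \tag{1}
$$

on the supports. This is what "$g$ is invertible" means in [2]. The data come with a true representation, for which $e^c(a)\sim e^c(b)$ and, within each domain, the common and separate parts are independent. For example, $e^c$ may describe a face, $e^s_A$ its glasses and $e^s_B$ its smile.

The learner produces encoders $E^c,E^s_A,E^s_B$ and a decoder $G$. We write the true parts of $a$ in lower case and the learned parts in upper case:

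$$
c:=e^c(a),\qquad s:=e^s_A(a),\qquad C:=E^c(a),\qquad S:=E^s_A(a).
$$

## 3. Method

The theorem of [2] describes the outcome of training by three constraints. The zero loss of [2], which pushes $E^s_A(b)$ and $E^s_B(a)$ to $0$, is not among them.

### 3.1. Adversarial Constraint

The common code does not reveal the domain:

$$
E^c(a)\sim E^c(b). \tag{2}
$$

### 3.2. Reconstruction Constraint

Both expected reconstruction errors vanish. Since the distributions are discrete, this means that on the supports,

$$
a=G(E^c(a),E^s_A(a),0),\qquad b=G(E^c(b),0,E^s_B(b)). \tag{3}
$$

### 3.3. Entropy Constraint

For a given $\epsilon\ge0$, the separate code satisfies

$$
H(S)\le H(s)+\epsilon. \tag{4}
$$

## 4. Theoretical Analysis

This section describes the result informally. The precise statement and the complete proof are in Appendices A and B. We first recall the remaining assumption of [2].

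**Definition 1 (Intersection [2]).** The true representation is an *intersection* if $H(\hat e^c(a))\le H(e^c(a))$ for every representation $(\hat g,\hat e^c,\hat e^s_A,\hat e^s_B)$ with $\hat e^c(a)\sim\hat e^c(b)$.

Assuming an intersection and Eqs. 2–4, the theorem of [2] claims:

- **(i)** $I(C;S)\le\epsilon$.
- **(ii)** $C$ is a function of $c$.
- **(iii)** $H(C)\ge H(c)-\epsilon$.

**Theorem 1 (Informal).** *Claims (i) and (iii) always hold under these assumptions, while claim (ii) can fail. In a finite model, it can fail only if the latent probabilities satisfy one of finitely many nontrivial polynomial equations.*

The gap in [2] is in the proof of (ii), which applies Def. 1 to the combined encoder $(e^c,E^c)$. This step requires

$$
(e^c(a),E^c(a))\sim(e^c(b),E^c(b)), \tag{5}
$$

whereas the assumptions only match each coordinate separately. Combining two common codes is valid for the common information of Gács and Körner [3], where the samples are paired and the codes agree almost surely. It is not valid for codes that agree only in distribution.

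## 5. Conclusions

The constraints of [2] control the amount of information in the learned codes, through a single identity. That the common code holds the right information depends on a different property, the absence of numerical coincidences between the two distributions. Our generic guarantee concerns finite supports and, like [2], exact distribution matching. We make no claim about approximate matching or about the experiments in [2].

## A. Theoretical Analysis

We use three standard facts. The first two concern discrete variables of finite entropy.

- $I(X;Y)=H(X)+H(Y)-H(X,Y)\ge0$, with equality exactly when $X$ and $Y$ are independent.
- $H(f(X))\le H(X)$, with equality exactly when $f$ is injective on the support of $X$.
- The zero set of a nonzero real polynomial has Lebesgue measure zero (see [7]; it follows from Fubini's theorem by induction on the number of variables).

We call a model *finite* if $\mathcal X_A$ and $\mathcal X_B$ are finite. In this case, let $i,j,k$ range over the values of $e^c(a),e^s_A(a),e^s_B(b)$, with probabilities $p_i,q_j,r_k$ (resp.). By Eq. 1 and independence, the samples and their probabilities are

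$$
a_{ij}:=g(i,j,0),\quad \mathbb P_A[a_{ij}]=p_iq_j,\qquad
b_{ik}:=g(i,0,k),\quad \mathbb P_B[b_{ik}]=p_ir_k .
$$

Keeping the supports and the true representation fixed, we let $p,q,r$ vary over positive probability vectors. "Almost every" refers to Lebesgue measure on the free coordinates, obtained by omitting one entry of each vector.

**Theorem 2.** *In the setting of Sec. 2, the following hold.*

**(a)** *If the true representation is an intersection and Eqs. 2–4 hold, then*

$$
I(C;S)+\big[H(c)-H(C)\big]\le\epsilon,
$$

*and both summands are nonnegative. In particular, (i) and (iii) hold.*

**(b)** *For every integer $m\ge2$, there is a finite example that meets the assumptions of (a) with $\epsilon=0$, in which $C$ is uniform on $m$ values and independent of $c$. In particular, (ii) is false.*

**(c)** *In every finite model and for almost every $(p,q,r)$, all encoders and decoders that satisfy Eqs. 2–4 also satisfy (i), (ii) and (iii). No intersection assumption is needed.*

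Part (a) is stronger than (i) and (iii) together, since the two errors share a single $\epsilon$. Part (b) has $H(C\mid c)=\log m$ at $\epsilon=0$, so it also excludes any bound on $H(C\mid c)$ in terms of $\epsilon$ alone. In part (c), the exceptional set does not depend on the learned functions or on $\epsilon$.

## B. Proof of Thm. 2

**Proof of (a).** Each of the pairs $(C,S)$ and $(c,s)$ is a function of $a$ and determines $a$, by Eqs. 3 and 1. Hence, both have entropy $H(a)$. Since $c$ and $s$ are independent,

$$
H(C)+H(S)-I(C;S)=H(a)=H(c)+H(s).
$$

Therefore, $I(C;S)+[H(c)-H(C)]=H(S)-H(s)\le\epsilon$. Mutual information is nonnegative. The bracket is nonnegative by Def. 1, which applies to the learned functions by Eqs. 2 and 3. ∎

**Proof of (b).** Write $[m]=\{1,\dots,m\}$. Let $a$ be uniform on $[m]\times[m]\times\{0\}$ and let $b$ be uniform on $[m]\times\{0\}\times[m+1]$. Take $g$ to be the identity on $\mathbb R^3$ and $e^c,e^s_A,e^s_B$ to be the three coordinates. This satisfies the requirements of Sec. 2.

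To verify Def. 1, suppose that $\hat e^c(a)\sim\hat e^c(b)$, and let $w>0$ be the probability of one of their values. The domains are uniform on $m^2$ and $m(m+1)$ points, so $m^2w$ and $m(m+1)w$ are integers. So is their difference $mw$, which gives $w\ge1/m$. Thus, $\hat e^c(a)$ has at most $m$ values, and $H(\hat e^c(a))\le\log m=H(c)$.

Next, let both the encoder $(E^c,E^s_A,E^s_B)$ and the decoder $G$ be the map

$$
\sigma(x,y,z)=\begin{cases}(y,x,0)& z=0,\\ (x,y,z)& z\ne0.\end{cases}
$$

This map is its own inverse, and it preserves both $\mathbb P_A$ and $\mathbb P_B$. Therefore, Eqs. 2–4 hold with $\epsilon=0$, and the zero loss vanishes as well. However, $C=s$, which is uniform on $[m]$ and independent of $c$. ∎

**Proof of (c).** For each of the finitely many sets $U\subset\mathcal X_A\cup\mathcal X_B$, the difference

$$
F_U:=\mathbb P_A[U]-\mathbb P_B[U]=\sum_{i,j,k}p_iq_jr_k\,\big(\mathbf 1_U(a_{ij})-\mathbf 1_U(b_{ik})\big)
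$$

is a polynomial in the free coordinates of $(p,q,r)$. Discard the zeros of every $F_U$ that is not the zero polynomial. This removes a set of measure zero.

Fix any remaining $(p,q,r)$, and let $U$ be a level set of $E^c$. By Eq. 2, $F_U(p,q,r)=0$, so $F_U$ is the zero polynomial. Evaluating this polynomial at the point masses on $i,j,k$ gives $\mathbf 1_U(a_{ij})=\mathbf 1_U(b_{ik})$. Since the level set was arbitrary,

$$
E^c(a_{ij})=E^c(b_{ik})\qquad\text{for all } i,j,k. \tag{6}
$$

The right-hand side does not involve $j$, so $C$ is a function of $c$. This proves (ii).

Only Eq. 2 was used, so every $\hat e^c(a)$ in Def. 1 is also a function of $c$, and has entropy at most $H(c)$. The true representation is thus an intersection, and (a) gives (i) and (iii). ∎

## C. Additional Results

The observations below are not needed for Thm. 2.

### C.1. Scope of the Counterexample

In the example of part (b), the left-hand side of Eq. 5 is uniform on $[m]^2$, while its right-hand side is uniform on the diagonal. This exhibits the failing step of [2].

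No additional loss can remove the ambiguity. The representation given by $\sigma$ also meets the requirements of Sec. 2 and Def. 1, with the same data distributions and with $s$ as its shared content. A learner cannot tell which of the two representations is the true one. A code that satisfies (ii) for both is a function of each of the independent variables $c$ and $s$. It is therefore constant, and violates (iii) whenever $\epsilon<\log m$.

### C.2. The Exact Missing Assumption

For general discrete models, a version of domain variability [8] is precisely the assumption on the data that restores the theorem.

**Proposition 1.** *Fix a model as in Sec. 2. Claim (ii) holds for all $\epsilon\ge0$ and all solutions of Eqs. 2–4 if and only if $\mathbf 1_U(a)$ is a function of $c$ for every $U\subset\mathcal X_A\cup\mathcal X_B$ with $\mathbb P_A[U]=\mathbb P_B[U]$.*

*Proof.* For sufficiency, apply the condition to the level sets of $E^c$. For necessity, given such a set $U$, take $E^c=\mathbf 1_U$, $E^s_A(x)=E^s_B(x)=x$ and $G(u,x,y)=x+y$. These satisfy Eqs. 2–4 with $\epsilon=H(c)$, and (ii) says that $\mathbf 1_U(a)$ is a function of $c$. ∎

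### C.3. Recovering the Separate Part

The informal theorem of [2] also asserts that $S$ captures the information in $s$. For $\epsilon=0$, this too holds generically.

**Corollary 1.** *In every finite model and for almost every $(p,q,r)$, Eqs. 2–4 with $\epsilon=0$ imply that $C$ is an injective function of $c$ and that $S$ is an injective function of $s$.*

*Proof.* In addition to the set discarded in part (c), discard the null set on which two entries of $q$ coincide. By (ii) and (iii), $C$ is an injective function of $c$. By (i), $S$ is then independent of $c$.

Fix $i$. By Eqs. 3 and 6, the map $j\mapsto E^s_A(a_{ij})$ is injective. Hence, given $c=i$, the variable $S$ takes the value $E^s_A(a_{ij})$ with probability $q_j$, for each $j$. By independence, this is also the unconditional distribution of $S$. Thus, $E^s_A(a_{ij})$ is the unique value of $S$ that has probability $q_j$, and it does not depend on $i$. ∎
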